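\documentclass[11pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathrsfs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\popa}{{\mathscr{A}}}
\newcommand{\popd}{{\mathscr{D}}}
\newcommand{\popl}{{\mathscr{L}}}
\newcommand{\popx}{{\mathscr{X}}}
\newcommand{\popo}{{\mathscr{O}}}
\newcommand{\popm}{{\mathscr{M}}}
\newcommand{\popu}{{\mathscr{U}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cnt}{\mathcal{N}}
\newcommand{\soft}{\mathcal{T}}
\newcommand{\cy}{\mathsf{c}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{The Noise Edge of the Regularized Graph Laplacian\\ under Arbitrary Edge Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

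\begin{document}

\begin{abstract}
Regularized spectral clustering adds a constant $\tau$ to every degree before normalizing the adjacency matrix. This paper proves that doing so puts the noise edge of the spectrum at a level that depends on $\tau$ alone. For \emph{every} random graph with independent edges, the expected number of eigenvalues exceeding $1/\sqrt{1+\tau}+\epsilon$ in absolute value is at most $C(\tau,\epsilon)$ times the rank of the matrix of edge probabilities. Nothing is assumed about the number of nodes, the degrees or the rank, and the level cannot be lowered. As a consequence, the regularized Laplacian reaches the Kesten--Stigum threshold in the sparse Extended Planted Partition model, uniformly in the number of blocks and for every degree distribution with finite mean. A companion concentration theorem, equally general, gives mis-clustering bounds and an oracle inequality with no logarithmic factors.
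\end{abstract}
\maketitle

\section{Introduction}

Observed networks tend to be sparse, to have very unequal degrees, and to contain many communities. A spectral method applied to such a network always returns some leading eigenvectors, and the analyst needs to know how many of them randomness alone could have produced. Regularization, introduced in \cite{cct,amini}, is the usual protection against spurious eigenvectors. Qin and Rohe \cite{qr} analyzed it under the Degree-Corrected Stochastic Blockmodel (DC-SBM) and recommended setting the regularizer $\tau$ to the average degree. Their theorems need no lower bound on the degrees, but then require $\tau>3\ln N$ in a graph with $N$ nodes. Their simulations, with power-law degrees and $\tau$ near eight, succeed far outside that range.

Later theory has either restricted the model or given up sharpness. The results of \cite{jy,kw} need degrees that grow at least logarithmically. Le, Levina and Vershynin \cite{llv} allow bounded degrees, but their scale is $N$ times the largest edge probability, which far exceeds the average degree if there are hubs or many blocks. Jain and Orlitsky \cite{jo} allow any low-rank model, at the price of logarithmic factors and an algorithm that deletes rows. Sharp results in the tradition of Friedman's theorem \cite{friedman} are known for the non-backtracking matrix \cite{blm,glm} and for the Bethe Hessian $D+\tau I-\sqrt{1+\tau}\,A$ of \cite{skz}. The link between the Bethe Hessian and regularization was developed, partly heuristically, by Dall'Amico, Couillet and Tremblay \cite{dct}. Stephan and Zhu \cite{sz} and Dong and McKenzie \cite{dm1,dm2} determined its outliers. At bounded degree, their theorems concern a fixed number of blocks, a common expected degree $d$, and the choice $\tau=d-1$.

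This paper shows that the sharp noise level needs nothing beyond independence of the edges. It makes three contributions.
\begin{enumerate}
\item[(a)] In any model of rank $K$, on average only $O(K)$ eigenvalues of the regularized Laplacian exceed $1/\sqrt{1+\tau}+\epsilon$ in absolute value (Theorem~\ref{thm:main}). The implied constant depends only on $\tau$ and $\epsilon$.
\item[(b)] In any model of rank $K$, the sampling error is the sum of a matrix of spectral norm $O(1/\sqrt\tau)$ and a matrix of mean squared Frobenius norm $O(K/\tau)$ (Theorem~\ref{thm:conc}). This removes the logarithm and both side conditions from the mis-clustering bound of \cite{qr}. For graphs, it also removes the logarithms from \cite{jo}.
\item[(c)] The eigenvectors above the level in (a) are correlated with a planted partition down to the Kesten--Stigum threshold (Theorem~\ref{thm:ks}). The number of blocks may grow at any rate $o(N)$, and the degree distribution may have infinite variance.
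\end{enumerate}

The proof of (a) deforms many independent copies of the graph into one graph with almost no short cycles, and shows that the spectrum barely moves. This adapts to eigenvalue counting the interpolation method for free energies \cite{gt,bgt}. The passage from resolvent estimates to outliers follows Haagerup and Thorbj{\o}rnsen \cite{ht}. The proof of (b) divides the characteristic polynomial by the matching polynomial of Heilmann and Lieb \cite{hl} and applies Jensen's formula, which Mohanty and Rajaraman \cite{mr} used earlier to count outliers in homogeneous ensembles.

\textbf{Preliminaries:}
A graph on $N$ nodes has adjacency matrix $A$ and diagonal degree matrix $D$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\langle X,Y\rangle=\tr X^TY$. The length of a vector is $|\cdot|$, and the $L^p$ norm of a random variable is $\|\cdot\|_p$. For a symmetric matrix $W$, let $\cnt(W,x)$ be the number of eigenvalues with absolute value at least $x$. Let $\soft_t(W)$ be the matrix obtained by replacing each eigenvalue $\lambda$ with $\operatorname{sign}(\lambda)(|\lambda|-t)_+$. Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change from line to line.

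\section{The Algorithm: Regularized Spectral Clustering (RSC)}

For $\tau>0$, put $D_\tau=D+\tau I$ and
\[L_\tau=D_\tau^{-1/2}AD_\tau^{-1/2}.\]
The RSC algorithm of \cite{qr} has three steps.
\begin{enumerate}
\item Let $X\in\mathbb R^{N\times K}$ hold orthonormal eigenvectors for the $K$ largest eigenvalues of $L_\tau$.
\item Scale each row $X_i$ to a unit vector $X_i^*$. If $X_i=0$, use any unit vector.
\item Choose centroids $c_1,\dots,c_K$ and labels $\hat z_i$ that minimize $\sum_i|X_i^*-c_{\hat z_i}|^2$.
\end{enumerate}
The number $|X_i|^2$ is the leverage score of node $i$. Qin and Rohe also proposed leaving nodes of low leverage out of step 3. We use a version of that idea with no tuning parameter: \emph{weighted RSC} minimizes $\sum_i|X_i|^2|X_i^*-c_{\hat z_i}|^2$ in step 3.

\section{The Independent-Edge Model and the DC-SBM}

\begin{definition}\label{def:model}
Let $\popa\in[0,1]^{N\times N}$ be symmetric. In the independent-edge model, $A$ is symmetric with zero diagonal, and the entries $A_{ij}$, $i<j$, are independent Bernoulli variables with means $\popa_{ij}$.
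\end{definition}

Let $d_i=\sum_j\popa_{ij}$, $\popd=\operatorname{diag}(d_i)$, $\popd_\tau=\popd+\tau I$ and $\popl_\tau=\popd_\tau^{-1/2}\popa\popd_\tau^{-1/2}$. Both $L_\tau$ and $\popl_\tau$ are similar to substochastic matrices, so they have norm at most one. In particular,
\begin{equation}\label{eq:rank}
\|\popl_\tau\|_F^2\le\|\popl_\tau\|_*\le\rank\popa .
\end{equation}

The DC-SBM \cite{kn} is the case $\popa_{ij}=\theta_i\theta_j{\bf B}_{z_iz_j}$. Here $z_i\in\{1,\dots,K\}$ is the block of node $i$, and the parameters $\theta_i>0$ sum to one in each block. As in \cite{qr}, we take ${\bf B}$ to be positive definite.

\subsection{Population Analysis}
The first lemma describes the signal. Let $B_L=D_B^{-1/2}{\bf B}D_B^{-1/2}$, where $D_B$ is the diagonal matrix of row sums of ${\bf B}$. Let $d_*$ be the smallest of the $K$ block averages of the $d_i$.

\begin{lemma}\label{lem:pop} (Eigen-decomposition; essentially \cite[Lemma 3.3]{qr})
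Under the DC-SBM, the nonzero eigenvalues of $\popl_\tau$ are $\lambda_1\ge\dots\ge\lambda_K>0$. The matrix $\popx$ of their eigenvectors has rows $\popx_i=\sqrt{\ell_i}\,U_{z_i}$, where $U_1,\dots,U_K$ are orthonormal. Within each block, the leverage scores $\ell_i$ are proportional to $d_i^2/(d_i+\tau)$ and sum to one. Moreover, $\lambda_K\ge\lambda_K(B_L)\,d_*/(d_*+\tau)$.
\end{lemma}

The second lemma is the familiar fact that the Bethe Hessian of a tree is positive semidefinite. It identifies the candidate for the noise level.

\begin{lemma}\label{lem:forest} (Forests)
If the graph has no cycles, then $\|L_\tau\|\le1/\sqrt{1+\tau}$.
\end{lemma}

\section{The Regularized Laplacian with Arbitrary Edge Probabilities}

Theorem~\ref{thm:conc} compares $L_\tau$ with $\popl_\tau$, and Theorem~\ref{thm:rsc} converts that comparison into bounds for RSC. These results give the noise level up to a constant factor. Theorem~\ref{thm:main} gives it exactly. All proofs are in the appendix.

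\begin{theorem}\label{thm:conc} (Concentration)
There is an absolute constant $C_0$ such that, in every independent-edge model and for every $\tau\ge1$, one can write $L_\tau-\popl_\tau=E_1+E_2$ with $E_1,E_2$ symmetric,
\[\|E_1\|\le\frac{C_0}{\sqrt\tau}\ \text{ always},\qquad\text{and}\qquad\E\|E_2\|_F^2\le\frac{C_0}{\tau}\|\popl_\tau\|_F^2 .\]
\end{theorem}

{\bf Remark:} The term $E_2$ cannot be dropped. Take isolated blocks of $\lceil2\tau\rceil$ nodes with $\popa_{ij}=1/2$ inside each. If there are enough blocks, then with high probability one has no edges, and $\|L_\tau-\popl_\tau\|\ge1/2$. The failure of spectral norm concentration, and the idea of splitting off an exceptional part, appear in \cite{jo}.

\begin{corollary}\label{cor:oracle} (Oracle inequality)
In every independent-edge model and for every $\tau\ge1$, the estimator $\hat L=\soft_{C_0/\sqrt\tau}(L_\tau)$ satisfies
\[\E\|\hat L-\popl_\tau\|_F^2\le C\sum_{k=1}^N\min\Big\{\lambda_k(\popl_\tau)^2,\frac1\tau\Big\}.\]
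If $\popa$ has rank $K$ and $\tau=\bar d:=N^{-1}\sum_id_i\ge1$, then $\hat A=D_\tau^{1/2}\hat LD_\tau^{1/2}$ satisfies
\[\E\sum_{i,j}|\hat A_{ij}-\popa_{ij}|\le C\sqrt{K/\bar d}\;\sum_{i,j}\popa_{ij}.\]
\end{corollary}

Thus average degree $CK/\epsilon^2$ suffices for relative error $\epsilon$. The algorithm of \cite{jo} is guaranteed at average degree of order $K\epsilon^{-2}\log^2(K/\epsilon)$. The lower bound there, stated for Poisson observations, has order $K/\epsilon^2$.

We measure clustering error in two ways. For RSC we use the definition of \cite{qr}. Let $\popx^*$ have rows $U_{z_i}$, and let the orthogonal matrix $\popo^*$ minimize $\|X^*-\popx^*\popo^*\|_F$. The mis-clustered set $\popm$ contains node $i$ if $c_{\hat z_i}$ is closer to some other $U_a\popo^*$ than to $U_{z_i}\popo^*$. For weighted RSC we compare labels directly, giving each block total weight $1/K$:
\[\mathrm{Err}=\min_{\text{permutations }\pi}\ \frac1K\sum_i\ell_i\,\one\{\pi(\hat z_i)\ne z_i\}.\]

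\begin{theorem}\label{thm:rsc} (Mis-clustering)
In every DC-SBM and for every $\tau\ge1$, with the minimum over orthogonal matrices,
\[\E\min_\popo\|X-\popx\popo\|_F^2\le\frac{CK}{\tau\lambda_K^2}.\]
For $\gamma>0$, let $N_\gamma$ be the number of nodes with $\ell_i<\gamma K/N$. Then RSC and weighted RSC satisfy, respectively,
\[\frac{\E|\popm|}{N}\le\frac{32N_\gamma}{N}+\frac{C}{\gamma\tau\lambda_K^2},\qquad\qquad\E\,\mathrm{Err}\le\frac{C}{\tau\lambda_K^2}.\]
\end{theorem}

By Lemma~\ref{lem:pop}, $\tau\lambda_K^2\ge\lambda_K(B_L)^2\,\tau d_*^2/(d_*+\tau)^2$. This is largest at $\tau=d_*$, which supports the default of \cite{qr} when the blocks have comparable average degrees. For $\tau=d_*\ge1$ we get $\E\,\mathrm{Err}\le C/(d_*\lambda_K(B_L)^2)$, whatever $N$, $K$, the block sizes and the $\theta_i$ may be.

The next theorem says that, apart from $O(K)$ eigenvalues, every random graph of rank $K$ obeys the bound for forests.

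\begin{theorem}\label{thm:main} ({\bf Main Theorem})
In every independent-edge model, for every $\tau>0$ and $0<\epsilon<1$,
\begin{equation}\label{eq:main}
\E\,\cnt\Big(L_\tau,\ \frac1{\sqrt{1+\tau}}+\epsilon\Big)\le C\epsilon^{-c}\,\|\popl_\tau\|_*\le C\epsilon^{-c}\rank\popa .
\end{equation}
Here $c$ is an absolute constant and $C$ depends only on $\min(\tau,1)$.
\end{theorem}

{\bf Remark 1 (Sharpness):}
A star with $k$ leaves has the eigenvalue $\sqrt{k/((k+\tau)(1+\tau))}$, which tends to $1/\sqrt{1+\tau}$. The rank one model $\popa_{ij}=1/N$ has on average of order $N$ components equal to any fixed star. So \eqref{eq:main} fails at every level below $1/\sqrt{1+\tau}$. A union of $K$ large cliques shows that the linear dependence on the rank is also necessary.

{\bf Remark 2 (Interpretation):}
Hubs, leaves and dangling trees can make up most of a sparse graph. Theorem~\ref{thm:main} shows that, in a model with few blocks, all of them together push only a bounded number of eigenvalues past the edge. A large number of such eigenvalues is therefore evidence against every low-rank model at once, including mixed-membership models, and no degree parameters need to be fitted. The nuclear norm version also covers models of full rank.

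\section{Many Blocks and Power-Law Degrees}\label{sec:ks}

This section uses the exact level in Theorem~\ref{thm:main} to reach an exact threshold. Consider the Extended Planted Partition model with $K\ge2$ blocks of $m$ nodes. Every block has the same list of expected degrees, with average $\bar d$, and
\begin{equation}\label{eq:epp}
\popa_{ij}=\frac{d_id_j}{m\bar d}\Big(\alpha\one\{z_i=z_j\}+\frac{1-\alpha}{K}\Big)\le1 .
\end{equation}
The signal strength $\alpha\in(0,1]$ is fixed. As $m\to\infty$, assume that the empirical law of the $d_i$ converges weakly to the law of a variable $w$, and that $\bar d\to\E w\in(0,\infty)$. Put $\rho=\E w^2/\E w$, which may be infinite. The sequence $K=K(m)$ is arbitrary.

The partition is encoded by the projection $\Pi_{ij}=(K\one\{z_i=z_j\}-1)/N$, of rank $K-1$. Its estimate $\hat\Pi_\epsilon$ is the projection onto the eigenvectors of $L_\tau$ with eigenvalues above $1/\sqrt{1+\tau}+\epsilon$. Computing it does not require $K$.

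\begin{theorem}\label{thm:ks} (Kesten--Stigum threshold)
Fix $\tau$ with
\begin{equation}\label{eq:window}
1/\alpha<\sqrt{1+\tau}<\rho\alpha .
\end{equation}
For every sufficiently small $\epsilon>0$ there are $c_1,c_2>0$, depending only on $\epsilon,\tau,\alpha$ and the law of $w$, such that for all large $m$,
\[\E\langle\hat\Pi_\epsilon,\Pi\rangle\ge c_1K\qquad\text{and}\qquad\E\|\hat\Pi_\epsilon\|_F^2\le c_2K .\]
Hence the correlation $\E\langle\hat\Pi_\epsilon,\Pi\rangle\big/\big(\|\Pi\|_F^2\,\E\|\hat\Pi_\epsilon\|_F^2\big)^{1/2}$ stays bounded away from zero.
\end{theorem}

{\bf The threshold.} The window \eqref{eq:window} is nonempty exactly when $\rho\alpha^2>1$, the Kesten--Stigum condition. If $\rho$ is finite, the window then contains $\tau=\rho-1$. The special roles of $\tau=\alpha^{-2}-1$ and $\tau=\rho-1$ were predicted in \cite{dct}. In the versions of the model with independent labels, recovery below the threshold is impossible for $K=2$ under conditions on $w$ \cite{glm2}. It is hard for low-degree polynomials when the expected degrees are equal and $K\le N^{1/2-\Omega(1)}$ \cite{cmsw}. For growing $K$, Chin, Mossel, Sohn and Wein \cite{cmsw} reach the threshold by counting walks, assuming equal expected degrees and $m\gg\log^3N$. Theorem~\ref{thm:ks} needs neither assumption.

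{\bf Power laws.} If $w$ has infinite variance, then every $\alpha>0$ is detected by every fixed $\tau>\alpha^{-2}-1$. The first experiment in \cite{qr} corresponds to $\alpha=5/8$ and $\tau=\E w=8$. Since $\rho\ge\E w$, these values satisfy \eqref{eq:window} for every degree law with that mean.

\section{Discussion}
Regularization fixes the noise edge of the spectrum at $1/\sqrt{1+\tau}$ in any random graph with independent edges, up to a number of eigenvalues proportional to the rank. The results have three limits. They hold in expectation, with constants that we have not made explicit. Theorem~\ref{thm:main} gives $O(K)$ outliers and not their exact number, which is why Theorem~\ref{thm:ks} uses all eigenvectors above the edge and concludes with a correlation instead of a partition. Finally, the rates in Theorem~\ref{thm:rsc} are polynomial in the signal strength, and we do not claim that the mis-clustering rates are optimal.

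\appendix

\section{Proof for Section 3}
Throughout the appendix, $r=\sqrt{1+\tau}$.

\subsection{Proof of Lemma \ref{lem:pop}}
\begin{proof}
All but the last claim is \cite[Lemma 3.3]{qr}. The proof there shows that the $\lambda_k$ are the eigenvalues of $\Omega^{1/2}B_L\Omega^{1/2}$, where $\Omega$ is diagonal and
\[\Omega_{aa}=\sum_{z_i=a}\frac{d_i^2}{d_i+\tau}\Big/\sum_{z_i=a}d_i .\]
The function $x^2/(x+\tau)$ is convex, so $\Omega_{aa}\ge d_*/(d_*+\tau)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:forest}}
\begin{proof}
Root each tree. For a node $u$ with parent $v$, use $2|x_ux_v|\le rx_u^2+x_v^2/r$. After summing over the edges, the coefficient of $x_u^2$ is at most $r+(D_{uu}-1)/r=(D_{uu}+\tau)/r$. Hence $|x^TAx|\le x^TD_\tau x/r$.
\end{proof}

\section{Proof for Section 4}

Let $P=\E A$ and $\popl^0=\popd_\tau^{-1/2}P\popd_\tau^{-1/2}$. These are $\popa$ and $\popl_\tau$ with their diagonals removed, so $\|\popl^0\|_*\le2\|\popl_\tau\|_*$. We need one fact about degrees.

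\begin{lemma}\label{lem:deg}
Let $Y$ be a sum of independent Bernoulli variables with mean in $[d-2,d]$, and let $S=\sqrt{(d+\tau)/(Y+\tau)}$. Then $\|S\|_8$ is bounded by a constant depending only on $\min(\tau,1)$. If $\tau\ge1$, then $\|S-1\|_4\le C/\sqrt\tau$.
\end{lemma}
\begin{proof}
We have $S\le2$ when $Y\ge d/4$, and $S^2\le1+d/\tau$ always. Chernoff's bound gives $\Pr(Y<d/4)\le Ce^{-cd}$, which proves the first claim. For the second, use $|S-1|\le|S^2-1|/S=S|Y-d|/(d+\tau)$ together with $\|Y-d\|_8\le C\sqrt{d+1}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:conc}}
The first lemma bounds outliers by cycles. A cycle $\cy$ is a subgraph, of length $|\cy|\ge3$.

\begin{lemma}\label{lem:cycles}
Let $W$ be real symmetric with zero diagonal and $\max_i\sum_jW_{ij}^2\le\sigma^2$. Put $W(\cy)=\prod_{ij\in\cy}|W_{ij}|$. Let $W^\pm$ be obtained by multiplying the entries by independent uniform signs, subject to symmetry. For $R\ge2\sigma>0$,
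\[\cnt(W,3R)\le2\sum_\cy W(\cy)(2/R)^{|\cy|},\qquad\E\,\cnt(W^\pm,3R)\le2\sum_\cy W(\cy)^2(2/R)^{2|\cy|}.\]
\end{lemma}
\begin{proof}
For a subset $U$ of the node set $V$, let $\mu_U(\zeta)=\sum_M\zeta^{|U|-2|M|}\prod_{ij\in M}(-W_{ij}^2)$, summed over matchings $M$ in $U$. For $i\in U$,
\[\mu_U=\zeta\mu_{U-i}-\sum_{j\in U-i}W_{ij}^2\,\mu_{U-i-j}.\]
If $|\zeta|\ge2\sigma$, then $|\zeta|-2\sigma^2/|\zeta|\ge|\zeta|/2$, so induction gives $|\mu_U|\ge(|\zeta|/2)|\mu_{U-i}|>0$. Grouping permutations by their cycles of length at least three gives
\[g(\zeta):=\frac{\det(\zeta-W)}{\mu_V(\zeta)}=\sum_{\mathcal C}\ \prod_{\cy\in\mathcal C}\Big(-2\prod_{ij\in\cy}W_{ij}\Big)\ \frac{\mu_{V\setminus\mathcal C}(\zeta)}{\mu_V(\zeta)},\]
where $\mathcal C$ runs over collections of node-disjoint cycles. On $|\zeta|=R$, the last ratio has modulus at most $\prod_{\cy\in\mathcal C}(2/R)^{|\cy|}$. Therefore $|g|\le\prod_\cy(1+2W(\cy)(2/R)^{|\cy|})$ on that circle. With random signs, the polynomials $\mu_U$ are unchanged and the terms of the sum are orthogonal. In that case $\E|g|^2\le\prod_\cy(1+4W(\cy)^2(2/R)^{2|\cy|})$.

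The monic polynomial $\mu_V$ has all its zeros inside the circle. By Jensen's formula, the average of $\ln|g|$ over the circle is $\sum_k\ln\max(1,|\lambda_k(W)|/R)\ge\cnt(W,3R)$. Both claims follow, the second because $\E\ln|g|\le\frac12\ln\E|g|^2$.
\end{proof}

The second lemma supplies the random signs. Let $A'$ be an independent copy of $A$, with degree matrix $D'$. Put $\tilde D=D_\tau+\popd$ and
\[M=\tilde D^{-1/2}(A-P)\tilde D^{-1/2},\qquad W=(D_\tau+D')^{-1/2}(A-A')(D_\tau+D')^{-1/2}.\]

\begin{lemma}\label{lem:ghost}
For $x\ge6/\sqrt\tau$, we have $\E\,\cnt(M,x)\le2\,\E\,\cnt(W,x/10)$.
\end{lemma}
\begin{proof}
Condition on $A$, and suppose that $M$ has $k$ eigenvalues at least $x$. Choose $V\in\mathbb R^{N\times k}$ with $V^T\tilde DV=I$ and $V^T(A-P)V\succeq xI$. Its rows satisfy $|V_i|^2\le1/\tau$ and $\sum_id_i|V_i|^2\le k$. Hence
\[\E\|V^T(A'-P)V\|_F^2\le2\sum_{i,j}P_{ij}|V_i|^2|V_j|^2\le2k/\tau,\qquad\E\tr V^TD'V\le k .\]
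In expectation, $V^T(A'-P)V$ has at most $k/4$ eigenvalues above $x/2$, and $V^TD'V$ has at most $k/4$ above $4$. Intersect the two complementary spectral subspaces. The intersection has expected dimension at least $k/2$. For $\xi$ in it, $y=V\xi$ satisfies
\[y^T(A-A')y\ge x|\xi|^2/2,\qquad y^T(D_\tau+D')y\le5|\xi|^2 .\]
So $W$ has, in expectation, at least $k/2$ eigenvalues that are at least $x/10$. Negative eigenvalues are handled in the same way.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conc}]
Let $\kappa=\|\popl_\tau\|_F^2$, $h_i=D_{ii}+\tau$, $S_i=\sqrt{(d_i+\tau)/h_i}$ and $S=\operatorname{diag}(S_i)$. Call node $i$ \emph{deficient} if $S_i>2$. Let $Q$ be the coordinate projection onto the other nodes. Put $Y=L_\tau-QL_\tau Q$ and $T=Q(\tilde DD_\tau^{-1})^{1/2}$, so that $\|T\|^2\le5$. Then
\begin{equation}\label{eq:split}
L_\tau-\popl_\tau=TMT+Y+(QS\popl^0SQ-\popl^0)+(\popl^0-\popl_\tau).
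\end{equation}
The last term is diagonal with norm at most $1/\tau$, and it goes into $E_1$. The third term goes into $E_2$. Since $|Q_{ii}S_i-1|\le|S_i-1|$, Lemma~\ref{lem:deg} bounds its mean squared Frobenius norm by $C\kappa/\tau$.

For the first two terms we count cycles, using two inequalities for independent variables. By Harris's inequality, an increasing and a decreasing function are negatively correlated. By Finner's inequality \cite{finner}, $\E\prod_if_i\le\prod_i\|f_i\|_2$ if each variable affects at most two of the nonnegative functions $f_i$. This applies when $f_i$ is a function of $D_{ii}$.

Let $\cy$ have length $k$. We have $W(\cy)^2\le\prod_{ij\in\cy}(A_{ij}+A'_{ij})\prod_{i\in\cy}(\tau h_i)^{-1}$, and $\|1/h_i\|_2\le C/(d_i+\tau)$ by Lemma~\ref{lem:deg}. The two inequalities give
\[\E\,W(\cy)^2\le(C/\tau)^k\,\popl_\tau(\cy).\]
If $Y(\cy)\ne0$, then at least half of the nodes of $\cy$ are deficient. Therefore $Y(\cy)\le\prod_{ij\in\cy}A_{ij}\prod_{i\in\cy}f_i$, where
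\[f_i=\frac{\tau^{\one\{S_i>2\}}}{\sqrt\tau\,h_i}\le\frac{S_i^2+4\tau(S_i-1)^2}{\sqrt\tau\,(d_i+\tau)} .\]
Each $f_i$ is decreasing in $D_{ii}$. The same inequalities and Lemma~\ref{lem:deg} give
\[\E\,Y(\cy)\le(C/\sqrt\tau)^k\,\popl_\tau(\cy).\]
Also $\sum_{|\cy|=k}\popl_\tau(\cy)\le\tr\popl_\tau^k\le\kappa$.

The rows of $W$ and $Y$ have squared length at most $1/\tau$. Given $A+A'$, the entries of $W$ have fixed moduli and independent uniform signs. Apply Lemmas~\ref{lem:cycles} and~\ref{lem:ghost} and sum over $k\ge3$. For a large absolute constant $C_1$ and all $x\ge t:=C_1/\sqrt\tau$, we obtain
\[\E\,\cnt(M,x)+\E\,\cnt(Y,x)\le C\kappa\,(x\sqrt\tau)^{-3}.\]
For $Z\in\{M,Y\}$ it follows that
\[\E\|\soft_t(Z)\|_F^2=\int_t^\infty2(x-t)\,\E\,\cnt(Z,x)\,dx\le C\kappa/\tau,\]
while $\|Z-\soft_t(Z)\|\le t$. Put $T\soft_t(M)T+\soft_t(Y)$ into $E_2$, and the rest of $TMT+Y$ into $E_1$.
\end{proof}

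\subsection{Proof of Corollary \ref{cor:oracle}}
\begin{proof}
The first step is a standard argument for soft thresholding; compare \cite{klt}. Let $t=C_0/\sqrt\tau$. Write $\popl_\tau=\popl'+\popl''$, where $\popl'$ keeps the $k$ eigenvalues of modulus above $t$. By Weyl's inequality, $\soft_t(\popl'+E_1)$ has rank at most $k$. It is within $2t$ of $\popl'$ in spectral norm. The map $\soft_t$ is $1$-Lipschitz in Frobenius norm, so
\[\|\hat L-\popl_\tau\|_F\le2t\sqrt{2k}+2\|\popl''\|_F+\|E_2\|_F .\]
The first claim follows, because $\lambda^2/\tau\le\min(\lambda^2,1/\tau)$ for $|\lambda|\le1\le\tau$.

For the second, $\hat A-\popa=D_\tau^{1/2}(\hat L-S\popl_\tau S)D_\tau^{1/2}$. By Cauchy--Schwarz, the sum of its absolute entries is at most $\tr(D_\tau)\|\hat L-S\popl_\tau S\|_F$. The first factor has $L^2$ norm at most $CN\bar d$. The second has $L^2$ norm at most $C\sqrt{K/\bar d}$, by the first claim and Lemma~\ref{lem:deg}.
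\end{proof}

\subsection{Proof of Theorem \ref{thm:rsc}}
\begin{proof}
Let $Z=XX^T-\popx\popx^T$. The choice of $X$ gives $\langle L_\tau,Z\rangle\ge0$. As in \cite{vl},
\[\frac{\lambda_K}2\|Z\|_F^2\le\tr\popl_\tau(I-XX^T)=-\langle\popl_\tau,Z\rangle\le\langle E_1+E_2,Z\rangle\le\big(\sqrt{2K}\|E_1\|+\|E_2\|_F\big)\|Z\|_F .\]
Let $\popo$ attain $\Delta=\min_\popo\|X-\popx\popo\|_F$. In terms of the principal angles $\vartheta_k$, we have $\Delta^2=\sum(2-2\cos\vartheta_k)\le2\sum\sin^2\vartheta_k=\|Z\|_F^2$. Theorem~\ref{thm:conc} and \eqref{eq:rank} now give the first claim.

Put $u_a=U_a\popo$. The triangle inequality gives
\begin{equation}\label{eq:sphere}
\max(|X_i|^2,\ell_i)\,|X_i^*-u_{z_i}|^2\le4|X_i-\popx_i\popo|^2 .
\end{equation}
For RSC, a mis-clustered node has its centroid at distance at least $1/\sqrt2$ from $U_{z_i}\popo^*$. Optimality in step 3 then gives $|\popm|\le8\|X^*-\popx^*\popo^*\|_F^2$, as in \cite{qr}. By \eqref{eq:sphere},
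\[\|X^*-\popx^*\popo^*\|_F^2\le\|X^*-\popx^*\popo\|_F^2\le4N_\gamma+4N\Delta^2/(\gamma K).\]

For weighted RSC, the true labels with centroids $u_a$ cost at most $4\Delta^2$, by \eqref{eq:sphere}. Hence $\sum_i|X_i|^2|c_{\hat z_i}-u_{z_i}|^2\le16\Delta^2$. Let $\popu=\{i:|c_{\hat z_i}-u_{z_i}|\ge1/\sqrt2\}$. Since $\ell_i\le2|X_i|^2+2|X_i-\popx_i\popo|^2$, we get $\sum_\popu\ell_i\le66\Delta^2$.

The $K$ open balls of radius $1/\sqrt2$ around the $u_a$ are disjoint. A block whose ball has no centroid lies in $\popu$, so there are at most $66\Delta^2$ such blocks. At most that many balls have two or more centroids. Match every remaining block to the unique centroid in its ball. This shows that $K\cdot\mathrm{Err}\le132\Delta^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
In this subsection $C$ may depend on $\min(\tau,1)$. Number the nodes so that $d_1\le\dots\le d_N$.

For an integer $n$ and $s\in[0,1]$, define a random graph $\Gamma_s$ on the nodes $ia$, where $i\le N$ and $a\le n$. For each $i<j$ and each $a$ there is an independent \emph{slot} $(i,j,a)$. It is empty with probability $1-P_{ij}$. Otherwise it holds one edge starting at $ia$. With probability $1-s$ this edge ends at $ja$, and with probability $s$ it ends at $jb$, with $b$ uniform on $\{1,\dots,n\}$.

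Thus $\Gamma_0$ consists of $n$ independent copies of the original graph. The law of $\Gamma_s$ is invariant under permutations of the copies. Lemma~\ref{lem:deg} applies to the degree of $ia$ with $d=d_i$, even after one slot has been emptied.

Fix $\zeta\in\mathbb C$ with $|\operatorname{Re}\zeta|\le2$ and $0<\eta=|\operatorname{Im}\zeta|\le1$. Write $x\lesssim y$ for $x\le C\eta^{-c}y$. For a loopless multigraph $\Gamma$, let
\[F(\Gamma)=\ln|\det(\zeta-L_\tau(\Gamma))| .\]

\begin{proposition}\label{prop:interp}
Uniformly in $n$ and $s$, $\ \big|\frac{d}{ds}\frac1n\E F(\Gamma_s)\big|\lesssim\|\popl_\tau\|_*$.
\end{proposition}

\begin{proof}
For the multigraph under discussion, let $h_u=D_{uu}+\tau$, $R=(\zeta-L_\tau)^{-1}$ and $G=(\zeta D_\tau-A)^{-1}$. Then $G$ and $R$ are complex symmetric, and
\begin{equation}\label{eq:G}
G_{uv}=R_{uv}/\sqrt{h_uh_v},\qquad\|R\|\le1/\eta,\qquad\|G\|\le1/(\eta\tau).
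\end{equation}

\emph{Step 1: adding an edge.}
Adding the edge $uv$ adds the block $\left(\begin{smallmatrix}\zeta&-1\\-1&\zeta\end{smallmatrix}\right)$ to $\zeta D_\tau-A$. This multiplies its determinant by
\[\delta_{uv}=\omega(G_{uu},G_{vv})-2G_{uv}+(1-\zeta^2)G_{uv}^2,\qquad\omega(g,g')=(1+\zeta g)(1+\zeta g')-gg' .\]
Therefore
\begin{equation}\label{eq:add}
F(\Gamma+uv)-F(\Gamma)=\ln|\delta_{uv}|-\ln(1+1/h_u)-\ln(1+1/h_v).
\end{equation}
The three numbers $\delta_{uv}$, $\omega(G_{uu},G_{vv})$ and $1+\zeta G_{uu}$, and also their reciprocals, have modulus $\lesssim1$. To see this, note that each is a ratio of determinants. They correspond to adding the edge $uv$, to joining $u$ and $v$ across two disjoint copies of $\Gamma$, and to increasing $h_u$ by one. In each case the new matrix also has an inverse of norm at most $1/(\eta\tau)$. Undoing the change expresses the reciprocal as a fixed polynomial in $\zeta$ and the entries of that inverse.

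\emph{Step 2: two estimates for $\Gamma=\Gamma_s$.}
Write $\popl^0=\sum_k\mu_k\psi_k\psi_k^T$ with orthonormal $\psi_k$. Then $\sum_k|\mu_k|\le2\|\popl_\tau\|_*$ and
\begin{equation}\label{eq:P}
P_{ij}=\sum_k\mu_k\,\psi_k(i)\sqrt{d_i+\tau}\;\psi_k(j)\sqrt{d_j+\tau}.
\end{equation}
First, fix $a,b$. If $Y$ is any random $N\times N$ matrix with $\|Y\|\lesssim1$ always, then
\begin{equation}\label{eq:nuc}
\E\Big|\sum_{i,j}\frac{P_{ij}Y_{ij}}{\sqrt{h_{ia}h_{jb}}}\Big|\lesssim\|\popl_\tau\|_* .
\end{equation}
Indeed, the $k$th term of \eqref{eq:P} gives $\mu_k$ times a bilinear form in $Y$. Its two vectors have entries $\psi_k(i)\sqrt{(d_i+\tau)/h_{ia}}$ and $\psi_k(j)\sqrt{(d_j+\tau)/h_{jb}}$. By Lemma~\ref{lem:deg}, their mean squared lengths are at most $C$.

Second, let $\psi$ be a unit vector and let $\varphi:\mathbb C\to\mathbb C$ be Lipschitz. Put $y_i=\psi(i)\sqrt{d_i+\tau}$ and $Z_a=\sum_iy_i\varphi(G_{ia,ia})$. We claim that
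\begin{equation}\label{eq:var}
\E|Z_a-\E Z_a|^2\lesssim\operatorname{Lip}(\varphi)^2 .
\end{equation}
Let a superscript $e$ denote deletion of the edge $e$. The resolvent identity gives $|G_{uu}-G^e_{uu}|\le C\sum_{v,v'\in e}|G_{uv}||G^e_{v'u}|$. By Cauchy--Schwarz in $i$ and the bound $\|G^e\|\lesssim1$,
\[|Z_a-Z_a^e|^2\lesssim\operatorname{Lip}(\varphi)^2\sum_{v\in e}\sum_iy_i^2|G_{ia,v}|^2 .\]
By the Efron--Stein inequality applied to the slots, the variance of $Z_a$ is at most $\E\sum_{e\in\Gamma}|Z_a-Z_a^e|^2$. Node $v$ lies in at most $h_v$ edges, and $\sum_vh_v|G_{uv}|^2\le1/(\eta^2h_u)$ by \eqref{eq:G}. So the variance is $\lesssim\operatorname{Lip}(\varphi)^2\sum_iy_i^2\,\E(1/h_{ia})$, and Lemma~\ref{lem:deg} gives \eqref{eq:var}.

\emph{Step 3: the derivative.}
From now on $a$ and $b$ are independent uniform indices, included in the expectation. Put
\[J_{ij}(\Gamma)=F(\Gamma+\{ia,jb\})-F(\Gamma+\{ia,ja\}).\]
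The law of each slot is affine in $s$. Hence
\begin{equation}\label{eq:der}
\frac{d}{ds}\frac1n\E F(\Gamma_s)=\sum_{i<j}P_{ij}\,\E J_{ij}(\Gamma^-),
\end{equation}
where $\Gamma^-$ is $\Gamma=\Gamma_s$ with the slot $(i,j,a)$ emptied. We show that replacing $\Gamma^-$ by $\Gamma$ changes this sum by $\lesssim\|\popl_\tau\|_*$.

Let $u=ia$. By \eqref{eq:add}, $J_{ij}=\phi(jb)-\phi(ja)$, where $\phi(v)=\ln|q_v|-\ln(1+1/h_v)$ and
\[q_v=\frac{\delta_{uv}}{1+\zeta G_{uu}}=1+\zeta G_{vv}-\frac{G_{uu}G_{vv}+2G_{uv}+(\zeta^2-1)G_{uv}^2}{1+\zeta G_{uu}} .\]
Let $I_{ij}$ indicate that the slot is occupied, with $I_{ij}=0$ for $i\ge j$. If it is empty, nothing changes. Suppose it holds the edge $uw$, and let $v\in\{ja,jb\}$. Both $v$ and $w$ are copies of $j$. Mark quantities of $\Gamma^-$ with a minus sign, and put
\[\gamma=1/h_v+1/h_w,\qquad\beta=1/h_u+\gamma .\]
We have $h^-\le h\le Ch^-$ and $|G_{xy}-G^-_{xy}|\le C\sum_{x',y'\in\{u,w\}}|G^-_{xx'}||G_{y'y}|$. With \eqref{eq:G}, this yields
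\[|G_{uu}-G^-_{uu}|\lesssim1/h_u,\qquad|G_{vv}-G^-_{vv}|\lesssim\beta\gamma,\qquad|G_{uv}-G^-_{uv}|\lesssim h_u^{-1/2}|G_{uv}|+\beta\gamma .\]
In the last bound, the two terms come from $y'=u$ and $y'=w$. Now change the three entries in $q_v$ one at a time, starting with $G_{uu}$. By Step 1,
\[|q_v-q_v^-|\lesssim(|G_{vv}|+|G_{uv}|)\,|G_{uu}-G_{uu}^-|+|G_{vv}-G_{vv}^-|+|G_{uv}-G_{uv}^-| .\]
Also $|G_{vv}|\lesssim\gamma$, $|1/h_v-1/h_v^-|\lesssim\beta\gamma$, and $1/|q_v|,1/|q_v^-|\lesssim1$. We conclude that
\begin{equation}\label{eq:restore}
|\phi(v)-\phi^-(v)|\lesssim I_{ij}\big(h_u^{-1/2}|G_{uv}|+\beta\gamma\big).
\end{equation}

Multiply \eqref{eq:restore} by $P_{ij}$ and sum. For $v=jb$, the first term has the form \eqref{eq:nuc} with $Y_{ij}=I_{ij}h_{ia}^{-1/2}|R_{ia,jb}|$. Since $\sum_jI_{ij}\le h_{ia}$, for real unit vectors $x,y$ we have
\[|x^TYy|^2\le\Big(\sum_{i,j}x_i^2\frac{I_{ij}}{h_{ia}}\Big)\Big(\sum_{i,j}y_j^2|R_{ia,jb}|^2\Big)\le\eta^{-2}.\]
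So \eqref{eq:nuc} applies, and taking $b=a$ covers $v=ja$.

For the second term, condition on $a$, $b$ and the content of the slot, all of which leave the other slots independent. Because $d_i\le d_j$, Lemma~\ref{lem:deg} applied to $\Gamma^-$ gives $\|\beta\|_2\le C/(d_i+\tau)$ and $\|\gamma\|_2\le C/(d_j+\tau)$. The slot is occupied with probability $P_{ij}$. So this term contributes
\[\lesssim\sum_{i<j}\frac{P_{ij}^2}{(d_i+\tau)(d_j+\tau)}\le\|\popl_\tau\|_F^2\le\|\popl_\tau\|_* .\]

\emph{Step 4: the main term.}
The quantity $\E J_{ij}(\Gamma)$ is symmetric in $i$ and $j$. The degree terms in \eqref{eq:add} cancel when we average over $a$ and $b$. It remains to bound
\begin{equation}\label{eq:rest}
\sum_{i,j}P_{ij}\,\E\big[\ln|\delta_{ia,jb}|-\ln|\delta_{ia,ja}|\big].
\end{equation}
Let $t=\delta_{uv}/\omega(G_{uu},G_{vv})-1$. Then $\big|\ln|1+t|-\operatorname{Re}t\big|\lesssim|t|^2$, by Taylor's theorem if $|t|\le1/2$ and by Step 1 otherwise. With $\Psi_0=\ln|\omega|$ and $\Psi_1=1/\omega$, this gives
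\begin{equation}\label{eq:expand}
\ln|\delta_{uv}|=\Psi_0(G_{uu},G_{vv})-2\operatorname{Re}\big[G_{uv}\Psi_1(G_{uu},G_{vv})\big]+\mathrm{rem}_{uv},\qquad|\mathrm{rem}_{uv}|\lesssim|G_{uv}|^2 .
\end{equation}

By Step 1, $\Psi_0$ and $\Psi_1$ are evaluated only where $|g|,|g'|,1/|\omega(g,g')|\le\Lambda$, for a deterministic $1\le\Lambda\lesssim1$. Multiply them by smooth cutoffs in $g/\Lambda$, $g'/\Lambda$ and $\Lambda\omega$ that equal one on this region. They become smooth functions on $\mathbb R^4$ whose support radius and first eight derivatives are $\lesssim1$. Fourier inversion gives, for $p=0,1$,
\[\Psi_p(g,g')=\int\hat\Psi_p(\xi,\xi')\,e_\xi(g)\,e_{\xi'}(g')\,d\xi\,d\xi',\qquad\int|\hat\Psi_p|\,(1+|\xi||\xi'|)\,d\xi\,d\xi'\lesssim1 .\]
Here $e_\xi$ is a character of $\mathbb R^2$, with modulus one and Lipschitz constant $|\xi|$.

We treat the three terms of \eqref{eq:expand} from last to first. For the remainder, use $|G_{uv}|^2\le|R_{uv}|^2/(\tau\sqrt{h_uh_v})$. Apply \eqref{eq:nuc} with $Y_{ij}=|R_{ia,jb}|^2$, whose row and column sums are at most $\eta^{-2}$. For the middle term, apply \eqref{eq:nuc} with
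\[Y_{ij}=e_\xi(G_{ia,ia})\,R_{ia,jb}\,e_{\xi'}(G_{jb,jb}),\]
which has norm at most $1/\eta$, and integrate against $|\hat\Psi_1|$. These two bounds hold for every $a$ and $b$, including $b=a$.

By \eqref{eq:P}, the contribution of $\Psi_0$ to \eqref{eq:rest} is
\[\sum_k\mu_k\int\hat\Psi_0(\xi,\xi')\;\E\big[Z_aZ'_b-Z_aZ'_a\big]\,d\xi\,d\xi',\]
where $Z$ and $Z'$ are as in \eqref{eq:var}, with $\psi=\psi_k$ and with $\varphi=e_\xi$ and $\varphi=e_{\xi'}$. The expectation is unchanged if constants are subtracted from $Z$ and $Z'$. By symmetry, the means of $Z_a$ and $Z'_a$ do not depend on $a$. Subtracting them and using Cauchy--Schwarz and \eqref{eq:var} bounds the expectation by $\lesssim|\xi||\xi'|$. So this contribution is also $\lesssim\|\popl_\tau\|_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume $1/r+\epsilon\le1$. Choose a smooth $f:\mathbb R\to[0,1]$, supported in $\{1/r+\epsilon/2\le|x|\le2\}$ and equal to one on $\{1/r+\epsilon\le|x|\le1\}$, with $|f^{(l)}|\le C_l\epsilon^{-l}$. Fix an integer $p$ such that $2p$ is at least the exponent of $1/\eta$ in Proposition~\ref{prop:interp}. Let $\chi$ be smooth, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. For $\zeta$ with real part $x$ and imaginary part $y$, set
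\[\tilde f(\zeta)=\chi(y)\sum_{l=0}^p(-1)^lf^{(2l)}(x)\frac{y^{2l}}{(2l)!}.\]
The planar Laplacian of the sum telescopes, so $|\nabla^2\tilde f|\le C\epsilon^{-2p-2}|y|^{2p}$. For real $\lambda$, Green's formula gives $f(\lambda)=\frac1{2\pi}\int\nabla^2\tilde f(\zeta)\ln|\zeta-\lambda|\,dx\,dy$. Integrating Proposition~\ref{prop:interp} over $s$ and then over $\zeta$, we obtain for every $n$
\begin{equation}\label{eq:compare}
\Big|\E\tr f(L_\tau)-\frac1n\E\tr f(L_\tau(\Gamma_1))\Big|\le C\epsilon^{-2p-2}\|\popl_\tau\|_* .
\end{equation}

Now keep $N$ fixed and let $n\to\infty$. Any given $l$ edges are all present in $\Gamma_1$ with probability at most $n^{-l}$. Fix $k$ and a node $u$. If the ball of radius $k+1$ around $u$ is not a tree, then $u$ lies in a connected subgraph with $l$ nodes and $l$ edges, for some $l\le2k+3$. This has probability $O_{N,k}(1/n)$. If the ball is a tree, then $(L_\tau(\Gamma_1)^{2k})_{uu}$ can be computed inside it, and is at most $r^{-2k}$ by Lemma~\ref{lem:forest}. In any case this entry is at most one. Since $f(x)\le x^{2k}(1/r+\epsilon/2)^{-2k}$,
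\[\limsup_{n\to\infty}\frac1n\E\tr f(L_\tau(\Gamma_1))\le N(1+r\epsilon/2)^{-2k}.\]
Let $k\to\infty$. The theorem follows from \eqref{eq:compare}, because $\cnt(L_\tau,1/r+\epsilon)\le\tr f(L_\tau)$.
\end{proof}

\section{Proof for Section 5}
\subsection{Proof of Theorem \ref{thm:ks}}
\begin{proof}
The matrix \eqref{eq:epp} has rank at most $K$, so Theorem~\ref{thm:main} gives $\E\|\hat\Pi_\epsilon\|_F^2\le c_2K$. For the lower bound, define a probability measure $\nu_m$ on $[-1,1]$ by
\[\int f\,d\nu_m=\frac{\E\tr(\Pi f(L_\tau))}{K-1}.\]
We show that $\nu_m$ converges weakly to a measure $\nu$ that does not depend on the sequence $K(m)$, and that $\nu((1/r,1])>0$. This suffices, since then $\liminf\nu_m((1/r+\epsilon,1])\ge\nu((1/r+\epsilon,1])>0$ for small $\epsilon$.

\emph{Step 1: the limit.}
Let $w^*$ have the size-biased law of $w$, so $\E w^*=\rho$. Let $T$ be the Galton--Watson tree whose root $o$ has a mixed Poisson$(w)$ number of children and whose other nodes have a mixed Poisson$(w^*)$ number. Give the root a uniform label. Each child copies its parent's label with probability $\alpha$, and otherwise draws a uniform label. Write $|x|$ for the depth of $x$.

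The labeled ball of any fixed radius around a uniform node can be coupled with that of $T$, with failure probability $o(1)$ uniformly in $K$. To see this, note that the $d_i$ are uniformly integrable. So $\pi_*=\max_id_i/(m\bar d)\to0$, and their size-biased empirical law converges to that of $w^*$. Explore the graph breadth first. Replacing the edge variables at node $i$ by Poisson variables costs at most $\popa_{ii}+\sum_j\popa_{ij}^2\le(d_i+d_i^2)\pi_*$. Node $i$ then has Poisson$(d_i)$ neighbors, with independent size-biased expected degrees and with labels drawn as above. Each neighbor coincides with a given earlier node with probability at most $\pi_*$. The number of explored nodes and their expected degrees are tight, which gives the coupling.

With $o$ a uniform node, the $k$th moment of $\nu_m$ is
\[\E\sum_j(L_\tau^k)_{oj}\,\frac{K\one\{z_o=z_j\}-1}{K-1}.\]
The sum is bounded in modulus by $(L_\tau^k\one)_o$, whose second moment is at most one. The same bound holds on $T$ by Fatou's lemma, so we may pass to the limit. Given the tree, the fraction has mean $\alpha^{|x|}$ at node $x$. Thus $\nu_m\to\nu$, where $\nu$ has moments
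\[M_k=\E\sum_{x\in T}(L_\tau(T)^k)_{ox}\,\alpha^{|x|}\ge0 .\]
Because the odd moments are nonnegative, the largest point of the support of $\nu$ equals $\limsup M_k^{1/k}$. It remains to show that this exceeds $1/r$.

\emph{Step 2: a biased random walk.}
Let $h_x$ be the degree of $x$ plus $\tau$. Consider the walk $(x_k)$ on $T$, started at $o$, that moves from $x$ to each child with probability $1/h_x$ and to the parent with probability $r^2/h_x$. For $x\ne o$ these probabilities sum to one. At $o$, the walk is killed with the remaining probability. A path of $k$ steps from $o$ to $x$ makes $(k-|x|)/2$ steps towards the root. Comparing weights path by path gives
\begin{equation}\label{eq:walk}
r^kM_k=\E\Big[\sqrt{h_o/h_{x_k}}\;(r\alpha)^{|x_k|};\ \text{the walk is alive at time }k\Big].
\end{equation}

Start the walk instead at a non-root node $x$ with an unexplored subtree. Say that it \emph{crosses} if it reaches $q$ levels below $x$ before visiting the parent of $x$, and let $\sigma$ be the time this takes. For $\beta\le1$, put $a_q(\beta)=\E[\beta^\sigma;\text{the walk crosses}]$, averaging over the subtree too. Give the edge into a node $l$ levels below $x$ the conductance $r^{-2l}$, for $l\ge0$. Given the subtree, the probability of crossing is the effective conductance between the parent of $x$ and level $q$.

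By \eqref{eq:window}, we can choose $\lambda$ with $1<r/\alpha<\lambda<\rho$. Lyons \cite{lyons} proved that a Galton--Watson tree with mean offspring above $\lambda>1$, with conductances $\lambda^{-l}$ at level $l$, has positive conductance to infinity almost surely on survival. If $\rho=\infty$, apply this after truncating the offspring. For $l\le q$ we have $r^{-2l}\ge\min(1,\lambda/r^2)^q\lambda^{-l}$. Rayleigh monotonicity therefore gives
\[(r\alpha)^qa_q(1)\ge c_3\min(r\alpha,\lambda\alpha/r)^q,\]
with $c_3>0$ independent of $q$. The minimum exceeds one. Fix $q$ so that the left side exceeds one. By monotone convergence, $(r\alpha)^qa_q(\beta)\ge1$ for some $\beta<1$.

Now keep in \eqref{eq:walk} only the walks that step to a child of $o$ and then cross $l$ times in succession, finishing at time $k$. Each crossing ends at a depth never visited before. The subtree there, and in particular the final value of $h_{x_k}$, is independent of the past. Hence, for some $c_4>0$,
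\[\sum_k(\beta r)^kM_k\ge c_4\sum_{l\ge0}\big((r\alpha)^qa_q(\beta)\big)^l=\infty .\]
It follows that $\limsup M_k^{1/k}\ge1/(\beta r)>1/r$.
\end{proof}

\end{document}
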